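# Status Updating under Two-Way Delay with Any Number of Active Requests: A Doubly Exponential Law for Geometric Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller at a sink requests samples from a remote sampler. Both the requests and the resulting updates pass through discrete-time first-come first-served queues. For geometric service times and at most two active requests, Moltafet, Leinonen, Codreanu, and Yates computed age-optimal policies by value iteration and left their structure open. We allow any number $K$ of active requests and study the minimum average age of information (AoI) $\Delta_K^*$ of a controller that observes the full system state.

Let the update service time be geometric with parameter $\mu\in(0,1)$, let the request service time $X$ have a finite second moment, and let $p_n$ be the probability that $n$ update services take no longer than $X$. We prove that a finite $K$ attains $\Delta_\infty^*$ if and only if $X$ is bounded. For unbounded $X$, every additional active request strictly lowers the optimum, and
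$$\ln(\Delta_K^*-\Delta_\infty^*)\sim\frac{\ln(1-\mu)}{\mu}\sum_{n=1}^K\frac1{p_n},\qquad K\to\infty .$$
For geometric $X$ with parameter in $(0,1)$, this gap is doubly exponentially small in $K$. In that case we also derive the average AoI of the zero-wait policy for every $K$, and of the optimal two-request policy in terms of its two thresholds. Threshold policies are proved optimal for general service distributions and unbounded nondecreasing age penalties, under polynomial growth and moment conditions.

**Index Terms:** AoI, two-way delay, pipelining, Markov decision process, threshold policy.

## I. Introduction

The age of information (AoI) measures how old the freshest sample held by a monitor is [2]. A monitor that must ask for its samples faces two delays: its request travels to the sampler, and the update travels back. Issuing a request before the previous one has been answered hides part of the first delay, but the new update may then grow stale in a queue.

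Moltafet, Leinonen, Codreanu, and Yates [1] introduced a discrete-time model of this tradeoff with geometric service on both links. They call a request *active* until its update reaches the sink, and they allow one or two active requests. Their Theorem 1 shows that relative value iteration finds an optimal policy when the AoI is capped. Their Theorems 2–4 give the average AoI of the Zero-Wait-1, Zero-Wait-2, and Wait-1 policies. They observe threshold behavior numerically and list its proof, along with general service distributions and nonlinear penalties, as open problems.

We remove both the cap on the AoI and the limit of two requests, and we determine how much each further request is worth.

### A. Contributions

The first part of the paper concerns *control*. As in [1], the controller knows the system state. Theorem 1 proves that a threshold on the age of the newest sample is optimal for every limit $K\le\infty$ on the number of active requests. It covers general service distributions and unbounded nondecreasing penalties, under growth and moment conditions.

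Our main result, Theorem 2, assumes geometric update service with $0<\mu<1$ and a request service time with finite second moment. It shows that some finite $K$ is optimal exactly when the request service time is bounded. In the unbounded case it gives the logarithm of $\Delta_K^*-\Delta_\infty^*$ to leading order, including the constant. In the model of [1] with both service rates in $(0,1)$, two active requests are therefore never enough for exact optimality, but the loss decays doubly exponentially in $K$.

The second part concerns *analysis* in that same model. Theorem 3 gives the average AoI of Zero-Wait-$K$ and the best value of $K$. It contains Theorems 2 and 3 of [1]. Theorem 4 reduces the optimal two-request policy to the minimization of an explicit formula over two bounded integers, and determines exactly when Zero-Wait-2 is optimal.

### B. Organization

Section II reviews earlier work and Section III defines the model. Section IV treats optimal control, and Section V derives the AoI expressions. Section VI evaluates them in two examples, and Section VII concludes. The remaining proofs are in Section VIII.

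## II. Related Work

The AoI of elementary queues was first computed in [2]. With instantaneous feedback, the works [3]–[5] showed that a source may benefit from waiting before it samples, and that threshold rules are optimal.

For delayed acknowledgments, the works [6], [7] found optimal policies within the stop-and-wait class. The case $K=1$ of our threshold result is a discrete-time counterpart of theirs. Sampling before an acknowledgment arrives is studied in [8], which gives bounds and near-optimal schedulers for queues in both directions, and in [9]. In [8], [9], decisions are made at the sampler.

Closest to this paper are [1] and [10]. The work [10] lifts the limit on requests by changing the buffers, so that an arriving packet replaces a waiting one. It uses value iteration with a capped AoI and reports thresholds numerically. We keep the queueing discipline of [1]. To our knowledge, neither the dependence of the optimum on $K$ nor the threshold structure for $K\ge2$ has been established for this model.

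We use several standard tools: the vanishing-discount method [11], one-step look-ahead from optimal stopping [12], a discrete maximum principle, and the expression of a policy's excess cost as its average Bellman error.

## III. System Model and AoI Definition

### A. System Model

*1) Request Messaging:* Time is slotted. A request that enters the controller server at time $t$ reaches the sampler at time $t+X$. The sampler immediately generates an update with that time stamp.

*2) Status Updating:* An update that enters the sampler server at time $t$ reaches the sink at time $t+Y$. All service times are independent positive integers, identically distributed on each link. Both servers work in first-come first-served order, without loss or preemption.

We write $Y\sim\mathrm{Geo}(\mu)$ if $\Pr(Y=j)=\mu\bar\mu^{j-1}$, where $\bar\mu=1-\mu$. Similarly, $\bar\gamma=1-\gamma$. The model of [1] has $X\sim\mathrm{Geo}(\gamma)$ and $Y\sim\mathrm{Geo}(\mu)$.

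*3) System Capacity:* The *$K$-Packet system*, $K\in\{1,2,\dots,\infty\}$, permits at most $K$ active requests. The controller observes every service completion on both links.

A request that would wait in the controller buffer can instead be withheld until the controller server is free. This changes no sampling or delivery time. Hence we may assume that the reverse link holds at most one request.

### B. AoI Definition

The AoI $\delta^t$ is $t$ minus the time stamp of the latest update received by time $t$. For a penalty $f$, a policy $\pi$ has average cost
$$J_\pi=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E_\pi[f(\delta^t)].\tag{1}$$
Outside Section IV-A we take $f(\delta)=\delta$, and $\Delta_K^*$ denotes the minimum of (1) in the $K$-Packet system. It is nonincreasing in $K$.

## IV. Optimal Control for Average AoI Minimization

### A. $K$-Packet System

In this subsection $f$ is nonnegative, nondecreasing, and unbounded. For some $k\ge1$, we assume that $f(\delta)=O(\delta^k)$ and that $\mathbb E[X^{k+1}]$ and $\mathbb E[Y^{k+1}]$ are finite.

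*1) State:* Let $n$ be the number of updates in the forward link, and let $x_1>\dots>x_n\ge0$ be their ages. Put $x_0=\delta$. Then $x=x_n$ is the age of the newest sample, whether delivered or not.

The state is $s=(x_0,\dots,x_n,u,v)$. Here $u$ and $v$ are the elapsed service times at the sampler and controller servers, with value zero at an idle server. Fix $y_0$ with $\Pr(Y=y_0)>0$, and let $z$ be the empty system with AoI $y_0$. The state space consists of the states reachable from $z$. For geometric $Y$ we take $y_0=1$ and omit $u$.

*2) Action and Policy:* The action $a=1$ sends a request and is available when $v=0$ and $n<K$. The action $a=0$ sends nothing. Policies may be randomized and history dependent.

*3) Optimal Policy:* For $0<\alpha<1$, let $U_\alpha(s)$ be the optimal $\alpha$-discounted cost. Let $Q_\alpha(s,a)$ be the optimal discounted cost when the first action is $a$.

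**Lemma 1.** *Along some sequence $\alpha\uparrow1$, the limits*
$$\lambda=\lim(1-\alpha)U_\alpha(z),\quad h(s)=\lim[U_\alpha(s)-U_\alpha(z)],\quad Q(s,a)=\lim[Q_\alpha(s,a)-U_\alpha(z)]$$
*exist, are finite, and satisfy*
$$h(s)=\min_aQ(s,a),\qquad Q(s,a)=f(\delta)-\lambda+\mathbb E[h(s')\mid s,a].\tag{2}$$
*The minimum average cost is $\lambda$ from every initial state. Every stationary policy attaining the minimum in (2) is optimal.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *Under the assumptions of this subsection, for every $K\le\infty$ there are thresholds $\theta(n,u)\in\{0,1,\dots,\infty\}$ for which the following policy is optimal: send a request exactly when the controller server is idle, $n<K$, and $x\ge\theta(n,u)$. For geometric $Y$, the threshold depends only on $n$.*

*Proof.* Start at time $0$ in a state with $v=0$. A policy is then a rule that maps observed completions to actions. The admissible rules, and the law of the completions under each rule, depend on the initial state only through $(n,u)$.

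Let $D_0=0$, and let $D_1,D_2,\dots$ be the delivery times. The discounted cost of a rule is
$$\sum_{j=0}^{n-1}\mathbb E\sum_{t=D_j}^{D_{j+1}-1}\alpha^tf(x_j+t)+\mathbb E\sum_{t=D_n}^{D_{n+1}-1}\alpha^tf(x+t)+\mathbb E\sum_{t\ge D_{n+1}}\alpha^tf(\delta^t).\tag{3}$$
The first term does not depend on the rule, and the last does not depend on the initial ages.

If the first request is sent at time $\tau\le\infty$, then $D_{n+1}=\max\{D_n,\tau+X\}+Y$. Raising $x$ to $x'$ therefore raises the middle term by at least
$$\mathbb E\sum_{t=D_n}^{\max\{D_n,X\}+Y-1}\alpha^t\,[f(x'+t)-f(x+t)],\tag{4}$$
with equality for every rule having $\tau=0$.

Minimize separately over rules with $\tau=0$ and rules with $\tau>0$. It follows that $Q_\alpha(s,0)-Q_\alpha(s,1)$ depends only on $(x,n,u)$ and is nondecreasing in $x$. The same holds for the limit $Q(s,0)-Q(s,1)$. By Lemma 1, sending exactly when this limit is nonnegative is optimal. ∎

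### B. Thresholds under Geometric Update Service

From now on, $f(\delta)=\delta$, $Y\sim\mathrm{Geo}(\mu)$ with $0<\mu<1$, and $\mathbb E[X^2]<\infty$. Let $\theta_n$ be the least $x$ at which sending attains the minimum in (2), with $\theta_n=\infty$ if there is none.

Let $W_n$ be a sum of $n$ independent update service times. Let $N_t$ be the number of updates left after $t$ slots without arrivals, starting from $N_0=n$. Both are independent of $X$. Define
$$p_n=\Pr(W_n\le X)=\Pr(N_X=0),\qquad l_n=\mathbb E[(X-W_n)^+].$$
These sequences are nonincreasing and tend to zero. Moreover, $p_n>0$ if and only if $\Pr(X\ge n)>0$.

*1) State Reduction:* Put $\Psi(s)=\mu^{-1}\sum_{j=0}^nx_j$. In one slot every age grows by one, and any new sample enters with age zero. If $n\ge1$, the oldest age, now $\delta+1$, is removed with probability $\mu$. Hence, whatever happens on the reverse link,
$$\delta+\mathbb E[\Psi(s')-\Psi(s)]=\frac{\bar\mu}{\mu}+c(x,n),\qquad c(x,n)=\begin{cases}x+1,&n=0,\\ n/\mu,&n\ge1.\end{cases}\tag{5}$$
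This identity lets us replace the vector of ages by the pair $(x,n)$, where $x\ge1$ if $n=0$.

Write $g=\Delta_K^*-\bar\mu/\mu$. For a function $\phi(x,n)$, define
$$P\phi(x,n)=\mathbb E[\phi(x+1,N_1)],\qquad \phi'(x,n)=\phi(x+1,n)-\phi(x,n).$$

**Lemma 2.** *On states with $v=0$, the functions $V=h-\Psi$ and $A=Q(\cdot,1)-\Psi$ depend only on $(x,n)$, and $Q(\cdot,0)-\Psi=c-g+PV$. Furthermore:*

*(a) For $n<K$,*
$$A(x,n)=\mathbb E\Big[\sum_{t=0}^{X-1}\big(c(x+t,N_t)-g\big)+V(0,N_X+1)\Big].\tag{6}$$

*(b) $V$ is concave in $x$, $A'(x,n)=l_n$, and $l_n\le V'(x,n)\le\max\{g,\mathbb E[X]\}$. For $n\ge1$, $V'(x,n)\le V'(x+1,n-1)$.*

*(c) $V(0,n)\le V(0,n+1)$ for $1\le n<K$.*

*Proof.* See Appendix B. ∎

*2) One-Step Look-Ahead:* The nonnegative functions
$$Z=c-g+PV-V,\qquad w=A-V$$
are the losses from waiting and from sending, respectively. For finite $K$, $Z(x,K)=0$.

For $n<K$, let $G=c-g+PA-A$. This compares sending in the next slot with sending now. Since $V=\min\{A,c-g+PV\}$,
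$$Q(s,0)-Q(s,1)=G-Pw,\qquad Z=(G-Pw)^+,\qquad w=(Pw-G)^+.\tag{7}$$

The quantity $c-g+PA$ is the right side of (6) with $X$ replaced by $X+1$. Subtracting (6) gives $G(x,n)=p_nx+G_n$, where
$$G_n=\mathbb E[(X+1-g)\mathbf 1\{N_X=0\}]-\mathbb E[d_{N_X}\mathbf 1\{N_X\ge1\}],\tag{8}$$
$$d_m=g-\frac m\mu+\mu\,[V(0,m+1)-V(0,m)],\qquad1\le m<K.\tag{9}$$
Expanding the definition of $Z(0,m+1)$ gives a second expression:
$$d_m=\frac1\mu+e_m-Z(0,m+1),\qquad e_m=\mu V'(0,m)+\bar\mu V'(0,m+1).\tag{10}$$

When $p_n>0$, put $\xi_n=-G_n/p_n$ and $\hat\xi_n=\max\{0,\xi_0,\dots,\xi_n\}$. Thus $G(x,n)=p_n(x-\xi_n)$. In particular,
$$\xi_0=\Delta_K^*-1/\mu-\mathbb E[X].\tag{11}$$

**Lemma 3.** *There are a constant $C$ and a positive integer $n_1$, both independent of $K$, such that the following hold for $m,n<K$.*

*(a) $|d_m|\le C$, and $d_m=1/\mu+e_m\ge1/\mu$ for $m\ge n_1$.*

*(b) If $p_n>0$, then $\xi_n\le\theta_n\le\hat\xi_n+1\le C/p_n$. For $x\ge\hat\xi_n$, sending is optimal and $Z(x,n)=p_n(x-\xi_n)$.*

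*(c) If $X$ is unbounded, then each of $\xi_n$, $\hat\xi_n$, and $\theta_n$ equals $(1+o(1))/(\mu p_n)$ as $n\to\infty$, uniformly in $K>n$.*

*Proof.* See Appendix C. ∎

**Remark 1.** For $K=1$, part (b) shows that it is optimal to send as soon as the system is empty and $\delta\ge\Delta_1^*-1/\mu-\mathbb E[X]$. This is the Wait-1 policy whose optimality was conjectured in [1].

### C. The Value of an Additional Active Request

Let $K$ be finite, with $\Pr(X\ge K)>0$. Consider any $K$-Packet policy $\pi$ that uses a finite threshold for each $n<K$.

A *cycle* runs from one sampling time to the next. Its *level* $m\in\{1,\dots,K\}$ is the value of $n$ at its start, and $\tau$ is the time within the cycle at which the request is sent. The levels form a Markov chain. Level $1$ can follow every level, so this chain has a unique stationary distribution $\omega$.

Let $\nu_m$ be the long-run number of level-$m$ cycles per slot. For such a cycle, let $L_m$ be the mean number of slots with $n=0$, and let $C_m$ be the mean sum of $x+1$ over those slots.

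**Lemma 4.** *The average AoI of $\pi$ is*
$$J_\pi=\frac{\bar\mu}\mu+\frac{\sum_m\omega_m(m/\mu^2+C_m)}{\sum_m\omega_m(1/\mu+L_m)}.\tag{12}$$
*If $Z$ and $w$ are those of the $K'$-Packet system, where $K\le K'\le\infty$, then*
$$J_\pi-\Delta_{K'}^*=\sum_m\nu_m\,\mathbb E\Big[\sum_{t<\tau}Z(t,N_t)+w(\tau,N_\tau)\,\Big|\,N_0=m\Big].\tag{13}$$

*Proof.* See Appendix D. ∎

**Theorem 2.** *Let $Y\sim\mathrm{Geo}(\mu)$ with $0<\mu<1$, and let $\mathbb E[X^2]<\infty$.*

*(a) If $\Pr(X\ge K)>0$, then $\Delta_{K+1}^*<\Delta_K^*$.*

*(b) $\Delta_K^*=\Delta_\infty^*$ for some finite $K$ if and only if $X$ is bounded.*

*(c) If $X$ is unbounded, then as $K\to\infty$,*
$$\ln(\Delta_K^*-\Delta_{K+1}^*)\sim\ln(\Delta_K^*-\Delta_\infty^*)\sim\Lambda_K\ln\bar\mu,\qquad\Lambda_K=\frac1\mu\sum_{n=1}^K\frac1{p_n}.\tag{14}$$

*Proof.* The forward link holds $K$ updates only in a level-$K$ cycle, before its first departure. These slots contribute
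$$\nu_K\sum_{x\ge0}\bar\mu^xZ(x,K)\tag{15}$$
to (13). All other contributions are nonnegative.

*Part (a).* Let $\pi$ be the optimal $K$-Packet policy. Its thresholds $\theta_n$ are finite by Lemma 3(b). Its mean cycle length is at most $\bar I=\max_{n<K}\theta_n+1/\mu+\mathbb E[X]$, so some level $m$ has $\nu_m\ge1/(K\bar I)$.

For $m<K$, level $m+1$ follows level $m$ if no update departs during $\theta_m+X$ slots. Hence $\nu_{m+1}\ge\nu_m\bar\mu^{\theta_m}\mathbb E[\bar\mu^X]$.

Take $K'=K+1$, and put $x_*=\lceil\hat\xi_K\rceil+1$ in that system. Lemma 3(b) gives $Z(x_*,K)\ge p_K$. Keeping only this term of (15), we obtain
$$\Delta_K^*-\Delta_{K+1}^*\ge\frac{p_K\,(\mathbb E[\bar\mu^X])^{K-1}}{K\bar I}\;\bar\mu^{\theta_1+\dots+\theta_{K-1}+x_*}>0.\tag{16}$$

*Part (b).* If $X$ is unbounded, part (a) applies to every $K$.

If $X\le d$, consider the unlimited system with $n\ge n_1+d$. Then $N_X\ge n_1$, so (8) and Lemma 3(a) give $G(x,n)\le-1/\mu$ for all $x$. By (7), the optimal policy does not send in these states. Started from $z$, it uses at most $n_1+d$ active requests.

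*Part (c), lower bound.* Since $p_n\le\Pr(X\ge n)\le\mathbb E[X^2]/n^2$, we have $K^3=O(\Lambda_K)$. Also $1/p_K\le\Lambda_K$. Therefore
$$K^2\big(1+\ln(1/p_K)\big)=O\big(\Lambda_K^{2/3}\ln\Lambda_K\big)=o(\Lambda_K).\tag{17}$$
By Lemma 3(b) and (c), the exponent of $\bar\mu$ in (16) is $(1+o(1))\Lambda_K$. The logarithm of the prefactor is $O(K+\ln(1/p_K))$. Thus $\Delta_K^*-\Delta_{K+1}^*\ge\bar\mu^{(1+o(1))\Lambda_K}$.

*Part (c), upper bound.* Now let $\theta_n$, $\xi_n$, and $Z$ belong to the unlimited system. Let $\pi$ use these thresholds for $n<K$ and never send when $n=K$. With $K'=\infty$, the only nonzero contribution to (13) is (15).

By (7), $Z(x,K)\le(x-\xi_K)^+$. For large $K$ we have $\xi_K\ge0$, and so
$$\Delta_K^*-\Delta_\infty^*\le J_\pi-\Delta_\infty^*\le\nu_K\,\bar\mu^{\xi_K}/\mu^2.\tag{18}$$

It remains to bound $\nu_K$. Put $R_m=\sum_{j\ge m}\nu_j$ and, for $1\le m<K$, put $t_m=\min_{m\le j<K}\theta_j$. Suppose a cycle is followed by a level of at least $m+1$. Then it holds at least $m$ updates throughout. In particular, its own level is at least $m$, and $\tau\ge t_m$. Its first $t_m$ slots are all busy and contain at most $K$ departures. Hence
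$$R_{m+1}\le R_m\Pr\big(\mathrm{Bin}(t_m,\mu)\le K\big)\le R_m\,(t_m+1)^K\bar\mu^{\,t_m-K}.$$

Multiply these inequalities, using $R_1\le1$ and $R_K=\nu_K$. Because $1/p_n$ is nondecreasing, Lemma 3 gives $t_m\le C/p_K$ and $\sum_{m<K}t_m+\xi_K=(1+o(1))\Lambda_K$. By (17), the remaining factors have logarithm $o(\Lambda_K)$. Thus (18) is at most $\bar\mu^{(1+o(1))\Lambda_K}$.

Since $\Delta_K^*-\Delta_{K+1}^*\le\Delta_K^*-\Delta_\infty^*$, both equivalences in (14) follow. ∎

For $X\sim\mathrm{Geo}(\gamma)$ with $0<\gamma<1$, define
$$\sigma=\mu+\gamma\bar\mu,\qquad q=\mathbb E[\bar\gamma^Y]=\frac{\mu\bar\gamma}{\sigma}=1-\frac\gamma\sigma.$$
Then $p_n=\mathbb E[\bar\gamma^{W_n-1}]=q^n/\bar\gamma$ for $n\ge1$. Summing in (14) gives the result for the model of [1].

**Corollary 1.** *For geometric links with fixed $\gamma,\mu\in(0,1)$, the sequence $\Delta_K^*$ is strictly decreasing, and*
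$$\Delta_K^*-\Delta_\infty^*=\exp\left\{-(1+o(1))\,\frac{\bar\gamma\sigma\ln(1/\bar\mu)}{\mu\gamma}\Big(1+\frac{\gamma}{\mu\bar\gamma}\Big)^{K}\right\}.$$

**Remark 2.** Heavier request delays give slower decay. Suppose $\Pr(X\ge t)\sim c_0t^{-\kappa}$ with $c_0>0$ and $\kappa>2$. Since $W_n/n\to1/\mu$ and $W_n\ge n$, dominated convergence gives $p_n\sim c_0(\mu/n)^\kappa$. The gap is then $\exp\{-\Theta(K^{\kappa+1})\}$.

## V. Average AoI Analysis

In this section both links are geometric, with $\gamma,\mu\in(0,1)$.

Suppose a request is sent while $j$ updates remain. The event $X>W_j$ has probability $q^j$. Given this event, $W_j$ has mean $j/\sigma$, and $X-W_j$ is an independent $\mathrm{Geo}(\gamma)$ variable. The quantities in (12) are therefore
$$L_m=\mathbb E\Big[(\tau-W_m)^++\frac{q^{N_\tau}}\gamma\Big],\qquad C_m=\mathbb E\Big[\sum_{t=W_m}^{\tau-1}(t+1)+\frac{q^{N_\tau}}\gamma\Big(\tau+\frac{N_\tau}\sigma+\frac1\gamma\Big)\Big],\tag{19}$$
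where $W_m$ is the time needed to serve the initial $m$ updates.

### A. Zero-Wait-$K$: AoI Analysis

Zero-Wait-$K$ keeps $K$ requests active by sending one after each delivery, so it needs only information available at the sink. Its controller server is busy whenever $n<K$. It is thus equivalent to the policy whose thresholds are all zero.

**Theorem 3.** *Let $\rho=\gamma\bar\mu/(\mu\bar\gamma)$. For every finite $K\ge1$, the average AoI of Zero-Wait-$K$ is*
$$\Delta_K^{\rm ZW}=\frac{\bar\mu}\mu+\frac1\mu\cdot\frac{\bar\mu(1+\mu/\gamma)+\sum_{m=1}^{K-1}m\rho^m+K\bar\gamma\rho^K}{\bar\mu+\sum_{m=1}^{K-1}\rho^m+\bar\gamma\rho^K}.\tag{20}$$
*It is minimized by the least $K$ with $\mu\Delta_K^{\rm ZW}\le K+2\bar\mu$. This value $K^\circ$ satisfies*
$$\mu/\gamma-\bar\mu\le K^\circ<\mu/\gamma-\bar\mu+2.$$

*Proof.* See Appendix E. ∎

### B. Wait-2: AoI Analysis

For integers $0\le\beta\le\theta$, the *Wait-2* policy is the 2-Packet policy with threshold $\beta$ at $n=0$ and threshold $\theta$ at $n=1$. Write $F_m(j)=\Pr(W_m>j)$, so that
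$$F_1(j)=\bar\mu^j,\qquad F_2(j)=\bar\mu^j+j\mu\bar\mu^{j-1}.$$

**Theorem 4.** *(a) The average AoI $\Delta(\beta,\theta)$ of Wait-2 is given by (12), with the unnormalized weights $\omega_1=\sigma-\gamma\bar\mu F_2(\theta)$ and $\omega_2=\gamma\bar\mu F_1(\theta)$, and with*
$$L_m=\sum_{j=0}^{\beta-1}\big(1-F_m(j)\big)+\frac1\gamma-\frac{F_m(\theta)}\sigma,$$
$$\begin{aligned}C_m={}&\sum_{j=0}^{\beta-1}\Big(j+1+\frac1\gamma\Big)\big(1-F_m(j)\big)+\frac m{\mu\gamma}+\frac1{\gamma^2}\\&-F_m(\theta)\Big(\frac\theta\sigma+\frac1{\mu\gamma}+\frac1{\sigma^2}\Big)-\frac{(m-1)\bar\mu^\theta}{\mu\sigma}.\end{aligned}$$

*(b) The optimum over all 2-Packet policies is*
$$\Delta_2^*=\min\big\{\Delta(\beta,\theta):\ 0\le\beta\le\theta\le\lceil2\bar\mu(\mu+\gamma)/\mu^2\rceil\big\}.$$

*(c) Zero-Wait-2 is optimal in the 2-Packet system if and only if*
$$\frac{\gamma\bar\mu}{\mu^2}+\frac{2\gamma^2\bar\mu}{\mu\big(\gamma\bar\mu(\gamma+\mu)+\mu^2\big)}\le1.\tag{21}$$

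*Proof.* See Appendix F. ∎

The left side of (21) increases with $\gamma$ and tends to $\bar\mu(1+2\mu)/\mu^2$ as $\gamma\uparrow1$. This makes precise the numerical observation in [1] that Zero-Wait-2 is optimal for large $\mu$.

**Corollary 2.** *Zero-Wait-2 is an optimal 2-Packet policy for every $\gamma\in(0,1)$ if and only if $\mu\ge(1+\sqrt{13})/6\approx0.768$.*

## VI. Numerical Results

The following values are exact evaluations of the formulas above.

| $(\gamma,\mu)$ | $\Delta_1^*=\Delta_1^{\rm ZW}$ | $\Delta_2^{\rm ZW}$ | $\Delta_2^*$ | $\Delta_3^{\rm ZW}$ | $\Delta_4^{\rm ZW}$ |
|---|---|---|---|---|---|
| $(1/2,1/2)$ | $4$ | $4$ | $23/6$ | $14/3$ | $11/2$ |
| $(1/6,1/2)$ | $15/2$ | $79/11\approx7.182$ | $79/11$ | $401/56\approx7.161$ | $2013/281\approx7.164$ |

In the first row, $\Delta_2^*$ is attained at $(\beta,\theta)=(0,1)$. A third request harms the zero-wait policy, although it helps the optimal one. Corollary 1 gives $\log_2(\Delta_K^*-\Delta_\infty^*)\sim-\tfrac32\cdot3^K$.

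In the second row, (21) holds and $K^\circ=3$. Here Zero-Wait-3, which uses only local information, beats every 2-Packet policy with global knowledge.

## VII. Conclusions

For geometric update service with $0<\mu<1$ and request delays with finite second moment, a finite number of active requests is optimal exactly when the request delay is bounded. Otherwise, (14) gives the decay of the loss caused by a limit $K$. For two geometric links with rates in $(0,1)$, this decay is doubly exponential, and the zero-wait policies and the optimal two-request policy have explicit AoI expressions.

The control results assume that the controller observes both links. The optimum under local information, and the analogue of (14) for non-geometric update service, remain open.

## VIII. Appendix

### A. Proof of Lemma 1

We follow the vanishing-discount method of [11].

From any state, let the system empty, and then use Zero-Wait-1 until an update takes exactly $y_0$ slots. This reaches $z$ in a time with finite $(k+1)$st moment, and hence at finite expected cost $B(s,z)$.

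To go from $z$ to $s$, attempt a fixed path of positive probability, returning to $z$ after any deviation. Each state has finitely many successors, so this also has finite expected cost $B(z,s)$.

With $M=B(z,z)$, these policies give
$$(1-\alpha)U_\alpha(z)\le M,\qquad-B(z,s)\le U_\alpha(s)-U_\alpha(z)\le B(s,z).$$
A diagonal subsequence yields the stated limits. Passing to the limit in the discounted Bellman equation, whose sums are finite, gives (2).

The set $\mathcal D=\{s:f(\delta)\le M\}$ is finite because $n,u,v\le\delta$. Let $\eta\le\infty$ be its hitting time under a discount-optimal policy. Then
$$U_\alpha(s)\ge\mathbb E\Big[\frac{1-\alpha^\eta}{1-\alpha}M+\alpha^\eta U_\alpha(s^\eta)\Big]\ge U_\alpha(z)-\max_{s'\in\mathcal D}B(z,s').$$
Thus $h$ is bounded below. Summing (2) along a minimizing policy now gives $J_\pi\le\lambda$.

For any policy, the upper limit of the Cesàro means of the nonnegative expected costs is at least that of their Abel means. Hence $J_\pi\ge\limsup_{\alpha\uparrow1}(1-\alpha)U_\alpha(s)\ge\lambda$. ∎

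### B. Proof of Lemma 2

In (3), the coefficient of $x_j$ for $j<n$ does not depend on the rule and increases to $1/\mu$ as $\alpha\uparrow1$. Apart from these terms, the cost depends on the initial state only through $(x,n)$. This proves that $V$ and $A$ are well defined. The expression for $Q(\cdot,0)$ follows from (2) and (5).

*(a)* No decision is made while the request is in service, so
$$Q_\alpha(s,1)-U_\alpha(z)=\mathbb E\Big[\sum_{t<X}\alpha^t\big(\delta^t-(1-\alpha)U_\alpha(z)\big)+\alpha^X\big(U_\alpha(s^X)-U_\alpha(z)\big)\Big].$$
For fixed $s$, the sum is $O(X^2)$. The state $s^X$ has $x=0$, at most $n+1$ updates, and ages at most $\delta+X$. By the decomposition above, the last term is $O(X)$, uniformly along the chosen sequence of $\alpha$.

Dominated convergence gives $Q(s,1)=\mathbb E[\sum_{t<X}(\delta^t-\Delta_K^*)+h(s^X)]$. Conditioning on $X$ and applying (5) yields (6).

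*(b)* The cost of each rule is affine in $x$. Infima and limits preserve concavity, so $V$ is concave.

For $x'=x+1$, expression (4) tends to $l_n+1/\mu$. Subtracting the increment $1/\mu$ of $\Psi$ gives $A'=l_n$ and $V'\ge l_n$.

The function $Z=Q(\cdot,0)-h$ is nondecreasing in $x$, by the proof of Theorem 1. For $n\ge1$, the identity $V=c-g+PV-Z$ therefore gives
$$V'(x,n)\le\mu V'(x+1,n-1)+\bar\mu V'(x+1,n).$$
Concavity now implies $V'(x,n)\le V'(x+1,n-1)$.

If waiting is optimal at $(x,0)$, then $V'(x,0)=g-x-1$. If sending is optimal there, then $V'(x,0)\le A'(x,0)=\mathbb E[X]$. The upper bound follows for every $n$.

*(c)* Take a state $s$ with $x=0$ and $n$ updates. Form $s^+$ by appending a duplicate of the newest update. Although $s^+$ is not reachable, its discounted cost is defined and obeys (3). Thus $U_\alpha(s^+)-U_\alpha(z)\to\Psi(s)+V(0,n+1)$.

Drive both sampler servers by the same independent coin tosses, one per slot. A controller starting from $s$ can simulate the system starting from $s^+$, tossing the coin itself when its own sampler server is idle. It sends the same requests as the simulated controller.

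By induction over slots, its forward queue is a subset of the simulated queue. It therefore respects the limit $K$, and its AoI is never larger. Hence $U_\alpha(s)\le U_\alpha(s^+)$, and (c) follows in the limit. ∎

### C. Proof of Lemma 3

*(a)* Put $B=\Delta_1^*+\mathbb E[X]+1/\mu$ and $Z_n=Z(0,n)$. For every $K$, we have $|g|\le B$ and $0\le e_m\le B$. Equations (9) and (10), together with Lemma 2(c), give
$$0\le Z_n\le n/\mu+2B,\qquad2\le n\le K.\tag{22}$$
For $2\le n<K$, equations (7), (8), and (10) give
$$Z_n\le\Big(r_n-\frac1\mu+\mathbb E\big[Z_{N_X+1}\mathbf 1\{N_X\ge1\}\big]\Big)^+,\tag{23}$$
where $r_n=\mathbb E[(X+1+B+1/\mu)\mathbf 1\{W_n\le X\}]$ tends to zero.

Choose $n_0\ge2$ such that $r_n<1/4$ for $n\ge n_0$. Choose an integer $n_1\ge n_0+4\mathbb E[X](n_0/\mu+2B)$. Fix a finite $j$ with $n_1\le j\le K$, and define
$$\psi(n)=\frac{(j-n)^+}{4\mathbb E[X]}+\Big(\frac1\mu+\frac12\Big)(n-j)^+.$$
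The step from $n\ge1$ to $N_X+1$ goes down by at most $X$. It goes up by at most one, and does so with probability at most $\bar\mu$. Consequently,
$$\mathbb E[\psi(N_X+1)]-\psi(n)\le\frac14+\bar\mu\Big(\frac1\mu+\frac12\Big)\le\frac1\mu-\frac14.\tag{24}$$

Suppose that $\varepsilon=\sup_{2\le n\le K}(Z_n-\psi(n))$ is positive. The supremum is attained even for $K=\infty$, since (22) gives $Z_n-\psi(n)\to-\infty$.

A maximizer cannot be below $n_0$, by (22) and the choice of $n_1$. It cannot be $K$, since $Z_K=0$. At a maximizer $n$ we have $Z_n>0$, so (23) and (24) yield
$$Z_n\le r_n-1/\mu+\mathbb E[\psi(N_X+1)]+\varepsilon<\psi(n)+\varepsilon.$$
This is a contradiction. Hence $Z_j\le\psi(j)=0$ whenever $n_1\le j\le K$. Together with (10) and (22), this proves (a).

*(b)* By (7), sending can be optimal only if $G\ge0$. Thus $\theta_n\ge\xi_n$.

By Lemma 2(b), $w$ is nonincreasing in $x$. We show by induction on $n$ that $w(x,n)=0$ for $x\ge\hat\xi_n$.

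Suppose that $x\ge\xi_0$ and $w(x,0)>0$. Then (7) gives $w(x+1,0)=w(x,0)+G(x,0)>0$. Applying (7) again gives $w(x+2,0)=w(x+1,0)+G(x+1,0)>w(x+1,0)$, a contradiction.

For $n\ge1$ and $x\ge\hat\xi_n$, the induction hypothesis and (7) give
$$w(x,n)\le\bar\mu w(x+1,n)\le\bar\mu w(x,n),$$
so $w(x,n)=0$.

Thus, for $x\ge\hat\xi_n$, sending is optimal, $Pw=0$, and $Z=G$. Finally, (a) and (8) bound $|G_n|$ uniformly in $n$ and $K$. Since $p_n$ is nonincreasing, $\hat\xi_n+1\le C/p_n$ after enlarging $C$.

*(c)* Fix $j$. For $j+C/p_j\le m\le K$, Lemma 2(b) and part (b) give
$$0\le V'(0,m)\le V'(m-j,j)=l_j.$$
As $l_j\to0$, it follows that $e_m\to0$ and $d_m\to1/\mu$, uniformly in $K>m$.

The $d_m$ are uniformly bounded and $N_X\ge n-X$. Dominated convergence in (8) therefore gives $G_n\to-1/\mu$, uniformly in $K>n$. This proves the claim for $\xi_n$. It follows for $\hat\xi_n$ because $1/p_n$ increases to infinity, and then for $\theta_n$ by (b). ∎

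### D. Proof of Lemma 4

The time $\tau$ is at most the largest threshold plus one update service time. Hence the cycle length $I=\tau+X$ has a finite second moment, and the sum of $c$ over a cycle has a finite mean. By the Markov renewal-reward theorem, the long-run expected average of $c$ is
$$\bar c=\frac{\sum_m\omega_m\mathbb E_m[\sum_{t<I}c(t,N_t)]}{\sum_m\omega_m\mathbb E_m[I]},$$
where $\mathbb E_m$ refers to a level-$m$ cycle.

Since $\Psi\ge0$, summing (5) gives $\sum_{t<T}\mathbb E[\delta^t]=O(T)$. The inequality $\delta^{t+1}\le\delta^t+1$ implies
$$(\delta^T)^2\le(\delta^0)^2+\sum_{t<T}(2\delta^t+1),$$
so $\mathbb E[\delta^T]=O(\sqrt T)$. As $\Psi\le(K+1)\delta/\mu$, the boundary term in the sum of (5) is $o(T)$. Therefore $J_\pi=\bar\mu/\mu+\bar c$.

Let $m'$ be the next level. During a cycle the queue falls from $m$ to $m'-1$, losing an update with probability $\mu$ in each busy slot. Hence
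$$\mu\,\mathbb E_m\sum_{t<I}\mathbf 1\{N_t>0\}=\mathbb E_m[m-m'+1],\qquad\mu\,\mathbb E_m\sum_{t<I}N_t=\tfrac12\mathbb E_m[m(m+1)-m'(m'-1)].$$
Averaged under $\omega$, the right sides are $1$ and $\sum_mm\omega_m$. This proves (12).

For (13), use $V=c-g+PV-Z$ before time $\tau$, and use $V=A-w$ and (6) at time $\tau$. Optional stopping applies because $\tau$ has a geometric tail and $V$ grows at most linearly in $x$. We obtain
$$V(0,m)=\mathbb E_m\Big[\sum_{t<I}\big(c(t,N_t)-g\big)+V(0,m')-\sum_{t<\tau}Z(t,N_t)-w(\tau,N_\tau)\Big].$$
Averaging under $\omega$ cancels the terms in $V$. Dividing by the mean cycle length gives (13). ∎

### E. Proof of Theorem 3

Under Zero-Wait-$K$, the queue length $n$ is a birth–death chain. Its upward probability is $\gamma$ at $n=0$ and $\gamma\bar\mu$ for $0<n<K$. Its downward probability is $\mu\bar\gamma$ for $0<n<K$ and $\mu$ at $n=K$. Its stationary weights are therefore
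$$\bar\mu,\ \rho,\ \dots,\ \rho^{K-1},\ \bar\gamma\rho^K.$$
Count a departure before a simultaneous arrival. Then level-$m$ samples occur at the same rate as departures from queue length $m$. We may thus use $\omega_m=\rho^m$ for $m<K$ and $\omega_K=\bar\gamma\rho^K$ in (12).

For $m<K$ we have $\tau=0$. For $m=K$ the request follows the first departure. With $j=\min\{m,K-1\}$, equation (19) gives
$$L_m=\frac{q^j}\gamma,\qquad C_m=L_m\Big(\frac1\gamma+\frac j\sigma+\frac{\mathbf 1\{m=K\}}\mu\Big).$$

Put $b=\rho q=\gamma\bar\mu/\sigma$, so that $1-b=\mu/\sigma$, and let $M\sim\mathrm{Geo}(1-b)$. Then
$$\omega_mL_m=\frac{\bar\mu}\mu\Pr(\min\{M,K\}=m).$$
Since $\mathbb E[\min\{M,K-1\}]=\sigma(1-b^{K-1})/\mu$ and $\Pr(M\ge K)=b^{K-1}$,
$$\sum_m\omega_mL_m=\frac{\bar\mu}\mu,\qquad\sum_m\omega_mC_m=\frac{\bar\mu}\mu\Big(\frac1\gamma+\frac1\mu\Big).$$
Substitution into (12) proves (20).

Passing from $K$ to $K+1$ adds $\gamma\rho^K/\mu$ to the denominator of the last fraction in (20). It adds $K+\bar\mu$ times that amount to the numerator. Thus $\Delta_{K+1}^{\rm ZW}$ is a convex combination, with positive weights, of $\Delta_K^{\rm ZW}$ and $(K+2\bar\mu)/\mu$. The sequence therefore decreases until $K^\circ$ and is nondecreasing afterwards.

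Formula (20) gives
$$\Delta_1^{\rm ZW}=\frac{\bar\mu}\mu+\frac1\gamma+\frac\gamma{\mu(\mu+\gamma)}<\frac{\bar\mu}\mu+\frac1\gamma+\frac1\mu.\tag{25}$$
If $K^\circ\ge2$, then $K^\circ-1+2\bar\mu<\mu\Delta_1^{\rm ZW}$, which yields the upper bound on $K^\circ$. For $K^\circ=1$ that bound is immediate.

For the lower bound, drive each server by a coin tossed in every slot. A delivered update requires a reverse-link success followed, in a later slot, by a forward-link success. Look back from time $t$ to the last forward success, and then to the preceding reverse success. This gives $\liminf_t\mathbb E[\delta^t]\ge1/\mu+1/\gamma-1$. Hence $K^\circ\ge\mu\Delta_{K^\circ}^{\rm ZW}-2\bar\mu\ge\mu/\gamma-\bar\mu$. ∎

### F. Proof of Theorem 4

*(a)* If $W_m\le\theta$, then $\tau=\max\{\beta,W_m\}$ and $N_\tau=0$.

If $W_m>\theta$, then $N_\tau=1$. In this case $\tau=\theta$ for $m=1$, while for $m=2$ it is the later of $\theta$ and the first departure time. By memorylessness,
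$$\mathbb E[\tau;W_m>\theta]=\theta F_m(\theta)+\frac{(m-1)\bar\mu^\theta}\mu,\qquad\mathbb E[W_m-\tau;W_m>\theta]=\frac{F_m(\theta)}\mu.$$
The slots before $\tau$ with an empty forward link are exactly those $j$ with $W_m\le j<\beta$. Insert these facts into (19), using $\mathbb E[W_m]=m/\mu$ and $(1-q)/\gamma=1/\sigma$. This gives the stated $L_m$ and $C_m$.

Level $2$ follows level $m$ with probability $F_m(\theta)\Pr(X<Y)=F_m(\theta)\gamma\bar\mu/\sigma$. The stationary weights follow.

*(b)* Take $K=2$. Since $Z(\cdot,2)=0$, we have $V'(x,2)=PV'(x,2)$. As $V'$ is bounded, iteration gives $V'(0,2)=\mathbb E[V'(Y,1)]$. Lemma 2(b), with $l_1=q/\gamma$, and (10) then give
$$q/\gamma\le e_1\le V'(0,1),\qquad d_1=1/\mu+e_1.\tag{26}$$

Also $p_1=\mu/\sigma$ and $\mathbb E[X\mid X\ge Y]=1/\sigma+1/\gamma-1$. Substituting into (8), and using $1/\sigma-1=\bar\mu q/\mu$, we obtain
$$\xi_1=\xi_0+\frac{\gamma\bar\mu}{\mu^2}+\frac{\gamma\bar\mu}\mu\Big(e_1-\frac q\gamma\Big)>\xi_0.\tag{27}$$
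By Lemma 3(b), Wait-2 with $\beta=\lceil\xi_0^+\rceil$ and $\theta=\lceil\xi_1^+\rceil$ is optimal.

By (25), $g<1/\gamma+1/\mu$. Hence $\xi_0<\bar\mu/\mu$ and, by Lemma 2(b), $e_1\le1/\gamma+1/\mu$. Equation (27) now gives $\xi_1<2\bar\mu(\mu+\gamma)/\mu^2$.

*(c)* Put $\chi=\Delta_2^{\rm ZW}-1/\mu-1/\gamma+\gamma\bar\mu/\mu^2$. By (20) with $K=2$, condition (21) is equivalent to $\chi\le0$.

Suppose Zero-Wait-2 is optimal. Since $\nu_1>0$, equation (13) with $K'=2$ forces $w(0,1)=0$. Thus $\xi_1\le\theta_1=0$ and $V'(0,1)=q/\gamma$. Equations (11), (26), and (27) give $\chi=\xi_1\le0$.

Conversely, suppose $\chi\le0$. By (11), $\xi_0+\gamma\bar\mu/\mu^2\le0$, so $w(\cdot,0)=0$. Equation (7) gives $w(0,1)=(\bar\mu w(1,1)+p_1\xi_1)^+$. Therefore
$$e_1-q/\gamma\le V'(0,1)-q/\gamma=w(0,1)-w(1,1)\le p_1\xi_1^+.$$
By (27), $\xi_1\le(\gamma\bar\mu/\sigma)\,\xi_1^+$. Since $\gamma\bar\mu/\sigma<1$, we conclude that $\xi_1\le0$. Hence $\beta=\theta=0$ is optimal. ∎
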